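# Edge-Based versus Spectral Detection of Directional Dependence: Exact Power under Local Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of rank-one lagged dependence of strength $\delta$ between $d$ source and $d$ target series from $T$ observations, in the Gaussian matrix model underlying order-constrained spectral causality. A test is called $k$-local if its level is guaranteed by the null laws of groups of $k$ series alone. For every fixed $k\ge2$ and level $\alpha$, we determine the limiting maximin power of randomized $k$-local tests as $d\to\infty$. For $k=2$ it is $\min\{1,\alpha\cosh(2\sqrt x)\}$ at $T\delta^2=xd^2/\log d$. For $k=3$ it is $\min\{1,\alpha(x+\sqrt{x^2+8})^2/8\}$ at $T\delta^2=xd^{3/2}$. For $k\ge4$, at $T\delta^2=xd$, it is the value of a Gaussian moment problem that depends on $k$ only through $\lfloor k/4\rfloor$. Held to the same standard, the operator-norm test needs $T\delta^2=d^{1+1/\lfloor k/2\rfloor}$ up to logarithms, and for every fixed $k$ it is outperformed by a test built from squared edge statistics. The upper bound on power for $k=2$ is also proved for scale-invariant tests in a Gaussian VAR(1) model.

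## 1. Introduction

Directional dependence between two large groups of time series is usually tested in one of two ways. Edge-based methods examine each source–target pair, typically by a Granger test [7], and then correct for multiplicity. Spectral methods collect all lagged cross-correlations in one operator and examine its largest singular value.

Rodriguez Dominguez [17] argues for the second approach through a separation in sample size. For a distributed rank-one signal, that paper states that edge-based tests need $T\asymp d^2\log d/\delta^2$, while the operator norm needs $T\asymp d/\delta^2$. Edge-based tests are defined there by a Lipschitz condition. A Lipschitz function from matrices to $\{0,1\}$ is constant, however, so the class does not contain even the Bonferroni test. Nor can a barrier come from working with edge statistics as such, because their sum of squares is consistent once $T\delta^2/d\to\infty$.

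This paper locates the barrier in the calibration. The level of a Bonferroni test is proved from the null law of each pair of series. The usual threshold for the operator norm uses the joint null law of all $2d$ series. We ask how much power is available when the level must follow from the null laws of groups of $k$ series, and we answer exactly for each fixed $k$.

There are three regimes. The critical value of $T\delta^2$ has order $d^2/\log d$ for pairs, $d^{3/2}$ for triples, and $d$ for four or more series. A near-quadratic barrier therefore exists, but it is a factor $\log^2d$ lower than stated in [17], and it disappears at $k=4$. The operator-norm test does not reach the linear scale for any fixed $k$. When both methods must offer the same local guarantee, the ranking in [17] is reversed.

Mathematically, the task is to construct laws that conceal a spike although all their small submatrices are exactly standard Gaussian. Approximately correct marginals do not suffice, because a test can add up small errors over polynomially many submatrices. We give a lemma that removes such errors for continuous entries, and a second construction that cancels the cumulants of a much larger spike.

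The results concern the Gaussian matrix model of [17], with $k$ and $\alpha$ fixed. For pairs, we also prove the impossibility result directly for the normalized paths of a vector autoregression.

Section 2 discusses earlier work. Section 3 sets up the problem and states the results. Section 4 describes the optimal tests, and Section 5 concludes. The main proofs are in the appendices.

## 2. Related Work

### 2.1 Testing under Arbitrary Dependence

The case $k=2$ is global testing under arbitrary dependence. Vovk, Wang and Wang [19] characterize admissible merging rules through averages of e-values, and Chen et al. [5] study the price of such validity. Kock and Preinerstorfer [10] show that the maximum test in dimension $n$ is consistent against a constant mean $\tau$ exactly when $|\tau|\sqrt{\log n}\to\infty$. The scale $d^2/\log d$ is thus implicit for that one test. Theorem 3.2 gives the exact optimum over all valid tests.

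### 2.2 Limited Independence

Alon, Goldreich and Mansour [1] mend approximately $k$-wise independent signs by mixing. O'Donnell and Zhao [16] obtain a bound that is sharp for even $k$, and Rubinfeld and Xie [18] treat larger finite alphabets. We use the first two arguments as ingredients. The link between limited independence and moment problems appears in [4].

Trace bounds on the operator norm under limited independence are standard [2, 13]. Our constraint is indexed by series, so it makes whole submatrices of up to $\lfloor k^2/4\rfloor$ entries independent. Theorem 3.6 shows that the trace exponent is sharp even then.

### 2.3 Spiked Models

When the null law is fully specified, power envelopes for spiked models are known [9], and the likelihood ratio is governed by cycle counts [3]. Appendix D uses these statistics and the classical diagram method [8]. To our knowledge, no power envelope was previously known for the classes with $k\ge3$ considered here.

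## 3. Local Calibration Framework

### 3.1 Gaussian Matrix Model

As in [17], the observation under the alternative is $\widehat M=\delta uv^\top+Z/\sqrt T$. Here $u,v\in\mathbb R^d$ are unknown unit vectors and $Z$ has iid $N(0,1)$ entries. Write
$$
\lambda=T\delta^2>0,\qquad Y=\sqrt T\,\widehat M=S+Z,\qquad S=\sqrt\lambda\,uv^\top .
$$
The rows and columns are the *vertices*, representing source and target series. The entries are the *edges*. For an edge set $H$, let $v(H)$ be the number of vertices it touches, and put
$$
\mathcal H_k=\{H\ne\emptyset:\ v(H)\le k\}.
$$

**Definition 3.1 (Local test).** Let $\mathcal N_k$ be the set of laws under which $(Y_e)_{e\in H}$ is iid $N(0,1)$ for every $H\in\mathcal H_k$. A test $\psi:\mathbb R^{d\times d}\to[0,1]$ is *$k$-local* at level $\alpha$ if $\mathbb E_Q\psi\le\alpha$ for all $Q\in\mathcal N_k$. The maximin power is
$$
\beta_k=\sup_{\psi\ k\text{-local}}\ \inf_{u,v}\ \mathbb E\,\psi(S+Z).
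$$

The form of the statistic is unrestricted. The Bonferroni, Holm and Benjamini–Yekutieli procedures give 2-local tests. Any union bound over statistics that each involve $k$ series gives a $k$-local test. Throughout, $k$ and $\alpha\in(0,1)$ are fixed and $d\to\infty$.

### 3.2 Exact Power Envelopes

**Theorem 3.2 (Pairs).** If $\lambda\log d/d^2\to x\in[0,\infty]$, then
$$
\beta_2\to\min\{1,\ \alpha\cosh(2\sqrt x)\}.
$$

**Theorem 3.3 (Triples).** If $\lambda/d^{3/2}\to x\in[0,\infty]$, then
$$
\beta_3\to\min\{1,\ \alpha\Lambda(x)\},\qquad \Lambda(x)=\tfrac18\big(x+\sqrt{x^2+8}\big)^2 .
$$

Full power is reached at $x=\frac14\operatorname{arccosh}^2(1/\alpha)$ for pairs and at $x=\sqrt2(1-\alpha)/\sqrt\alpha$ for triples. For $\alpha=0.05$ these values are about $3.40$ and $6.01$.

For $k\ge4$, put $n=\lfloor k/2\rfloor$. Let $\mathcal P_n$ be the space of polynomials in $z_1,\dots,z_n$ of weighted degree at most $n$, where $z_j$ has weight $j$. Let $\gamma_x=N(\theta,I_n)$ with $\theta_j=x^j/\sqrt{2j}$, and define
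$$
\Psi_k(x)=\sup\Big\{\int\min(1,q)\,d\gamma_x:\ q\in\mathcal P_n,\ q\ge0,\ \int q\,d\gamma_0\le\alpha\Big\}.\tag{1}
$$

**Theorem 3.4 (Four or more series).** Let $k\ge4$. If $\lambda/d\to x\in[0,\infty)$, then $\beta_k\to\Psi_k(x)$. If $\lambda/d\to\infty$, then $\beta_k\to1$.

These theorems are proved in Appendices A, C and D.

**Proposition 3.5 (Structure of the envelope).** The function $\Psi_k$ depends on $k$ only through $\lfloor k/4\rfloor$, and $\alpha=\Psi_k(0)\le\Psi_k(x)<1$. As $k\to\infty$,
$$
\Psi_k(x)\to\Phi\big(\sigma_x-\Phi^{-1}(1-\alpha)\big),
$$
where $\sigma_x^2=-\frac12\log(1-x^2)$ for $x<1$ and $\sigma_x=\infty$ for $x\ge1$.

*Proof.* Let $q\ge0$ lie in $\mathcal P_n$. If $n$ is odd, letting $t\to\pm\infty$ in $q(tz_1,t^2z_2,\dots)$ shows that the part of weighted degree $n$ vanishes. If $2j>n$, then $q$ is affine in $z_j$, hence constant in $z_j$. This proves the first claim.

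The constant $q=\alpha$ is feasible. Also, $\min(1,q)$ is a level-$\alpha$ test of $\gamma_0$ against $\gamma_x$, so the Neyman–Pearson lemma gives $\Psi_k(x)\le\Phi(\|\theta\|-\Phi^{-1}(1-\alpha))$.

By M. Riesz's one-sided approximation theorem [6], the indicator of a half-line has polynomial majorants whose Gaussian means approach its own. Compose such a majorant with the normalized form $\sum_{j\le J}\theta_jz_j$. Letting $k\to\infty$ and then $J\to\infty$ gives the matching lower bound. ∎

Thus the classical phase transition at $x=1$ appears only in the limit $k\to\infty$.

### 3.3 The Spectral Test under Local Calibration

The spectral test of [17] rejects when $\|Y\|_2$ exceeds a deterministic threshold.

**Theorem 3.6 (Spectral barrier).** Let $k\ge2$ and $n=\lfloor k/2\rfloor$. Put $K=1$ for $k\le3$ and $K=(\log d)^{k^2}$ for $k\ge4$. There are constants $c,C>0$, depending only on $k$ and $\alpha$, such that:

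1. Some $k$-local spectral test has power tending to one when $\lambda\ge Cd^{1+1/n}$.
2. There are laws $Q\in\mathcal N_k$ with $Q\big(\|Y\|_2\ge c\,d^{1/2+1/(2n)}/K\big)\to1$. Consequently, every $k$-local spectral test has power tending to zero when $\lambda=o(d^{1+1/n}/K^2)$.

The proof is in Appendix E.

### 3.4 VAR(1) Generalization

Let $X_t$ and $\varepsilon_t$ be independent iid $N(0,I_d)$ sequences, and let
$$
X'_t=MX_{t-1}+(I-MM^\top)^{1/2}\varepsilon_t,\qquad M=\delta uv^\top,\quad 0<\delta<1 .
$$
The data are the $d$ source paths over $t=0,\dots,T-1$ and the $d$ target paths over $t=1,\dots,T$, each normalized to unit length.

**Theorem 3.7 (Pairwise barrier for paths).** Suppose $T\delta^2\log d/d^2\to x\in(0,\infty)$. Let $\psi$ have level $\alpha$ under every law for which any two normalized paths are independent and uniform on the sphere. Then
$$
\limsup\ \inf_{u,v}\ \mathbb E\,\psi\le\alpha\cosh(2\sqrt x).
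$$

This covers scale-invariant bivariate tests of any lag order, linear or nonlinear, merged by any rule that is valid under arbitrary dependence. The proof is in Appendix A.2.

### 3.5 Sample-Size Barriers

The critical orders of $T\delta^2$ in the matrix model are as follows.

| Calibration | Best test | Spectral test |
|---|---|---|
| $k=2$ | $d^2/\log d$ | $d^2$ |
| $k=3$ | $d^{3/2}$ | $d^2$ |
| fixed $k\ge4$ | $d$ | $d^{1+1/\lfloor k/2\rfloor+o(1)}$ |

## 4. Methodology

Three tests attain these orders. Each uses only the squared edge statistics and takes $O(d^2)$ operations.

**Pairs.** Choose $t$ with $2d^2(1-\Phi(t))=\log d$, and let $N$ count the edges with $|Y_e|>t$. Set $\psi_2=1$ if $\max_e|Y_e|>3\sqrt{\log d}$. Otherwise set
$$
\psi_2=\min\{1,(\alpha-d^{-2})N/\log d\}.
$$
Under $\mathcal N_2$ the first event has probability at most $d^{-5/2}$, and $\mathbb EN=\log d$. Hence $\psi_2$ is 2-local for large $d$.

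**Triples.** Given finite $x$, put $c=\Lambda(x)^{-1/2}$ and
$$
R_a=c+\frac1{\sqrt{2d}}\sum_b(Y_{ab}^2-1),\qquad
\psi_3=\min\Big\{1,\ \frac{\alpha}{d(1+c^2)}\sum_aR_a^2\Big\}.
$$
Under $\mathcal N_3$ the entries of a row are pairwise independent, so $\mathbb ER_a^2=1+c^2$. Hence $\psi_3$ is 3-local.

**Four series.** Let $\psi_4$ reject when $\sum_e(Y_e^2-1)\ge d\sqrt{2/\alpha}$. Under $\mathcal N_4$ all entries are pairwise independent, so $\psi_4$ is 4-local by Chebyshev's inequality. Under the alternative the statistic has mean $\lambda$ and variance $2d^2+4\lambda$. This proves the last assertion of Theorem 3.4.

The statistic in $\psi_4$ is also a trace statistic. The negative conclusion of Theorem 3.6 concerns the operator norm specifically.

## 5. Conclusion and Future Work

In the Gaussian matrix model, the gap between edge-based and spectral detection is explained by how much of the null law each method is allowed to use. Pairs give a near-quadratic barrier, triples lower it to $d^{3/2}$, and quadruples give the linear scale.

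Three questions remain open. The first is whether the envelopes for $k\ge3$ hold for tests that see entire paths. The second is how the constants change if the null must also be stationary, which Theorem 3.7 does not require. The third is whether the logarithmic factor in Theorem 3.6 can be removed.

## Appendix A. Proofs for Pairs

In the matrix model, $P_0$ denotes the law of $Z$. We write $P$ for the law of $s\,\xi\zeta^\top+Z$, where $s=\sqrt\lambda/d$ and $\xi,\zeta$ are independent uniform sign vectors. Since $P$ is a mixture of alternatives, a bound on $\mathbb E_P\psi$ for all $k$-local $\psi$ bounds $\beta_k$.

Densities and $L^p$ norms of functions of the entries are taken relative to the standard Gaussian law. A quantity is *negligible* if it is $O(d^{-r})$ for every $r$.

### A.1 Proof of Theorem 3.2

Assume first that $x<\infty$.

**Step 1: Upper bound.** The event $E=\{\max_e|Y_e|\le2\sqrt{\log d}+s\}$ has $P(E)\to1$ by a union bound. Each entry has $P$-density $e^{-s^2/2}\cosh(sy)$. Its marginal under the restriction $P|_E$ therefore has density at most
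$$
C_d=\cosh\big(2s\sqrt{\log d}+s^2\big)\to\cosh(2\sqrt x).
$$
Let $\nu$ be $N(0,1)$ minus the marginal of $P|_E/C_d$. This measure is nonnegative and is the same for every entry. Let $Q$ be $P|_E/C_d$ plus the image of $\nu$ under $y\mapsto y\mathbf 1\mathbf 1^\top$. Then $Q\in\mathcal N_2$, so
$$
\mathbb E_P\psi\le\alpha C_d+P(E^c).
$$

**Step 2: Power of $\psi_2$.** Consider any $S$ with $\|S\|_F^2\ge\lambda$. If some $|S_e|>4\sqrt{\log d}$, then $\psi_2=1$ with probability tending to one. Suppose there is no such entry.

Let $\pi(m)=\mathbb P(|Z_{11}+m|>t)$. This function increases in $|m|$ and satisfies $\pi(m)/\pi(0)\ge e^{-m^2/2}\cosh(mt)$. Let $\ell$ be the tangent at $4x$ to the convex increasing function $w\mapsto\cosh\sqrt w$. For fixed $\eta>0$ and large $d$,
$$
\pi(m)/\pi(0)\ge e^{-\eta^2/2}\,\ell(m^2t^2)\qquad\text{for }|m|\le4\sqrt{\log d}.
$$
For $|m|\le\eta$ this follows from convexity. For $|m|>\eta$ it follows from $\pi(m)\ge\pi(\eta)$, since $\cosh(\eta t)\gg\log^2d$.

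Average over the edges and use $t^2\sim4\log d$. As $\eta$ is arbitrary, $\mathbb EN/\log d\ge\cosh(2\sqrt x)-o(1)$. Since $\operatorname{Var}N\le\mathbb EN$, we have $N/\mathbb EN\to1$ in probability, uniformly in $S$. This gives the claimed power.

Step 2 uses only a lower bound on $\|S\|_F$, so the case $x=\infty$ follows as well. ∎

### A.2 Proof of Theorem 3.7

In this proof, $P_0$ is the law of independent uniform paths, and $P$ is the VAR law averaged over $M=\rho\,\xi\zeta^\top$ with $\rho=\delta/d$. Both are invariant under a common rotation of all paths. Let $r_{ij}$ be the inner product of paths $i$ and $j$. Note that $T\gtrsim d^2/\log d$ and $T\rho^2\to0$.

**Step 1: Pair marginals.** Under $P$, two sources are independent, and so are two targets. For a source–target pair, integrating out the two lengths gives the likelihood ratio
$$
L(r)=(1-\rho^2)^{T/2}\,\mathbb E\cosh(\rho r\chi\chi'),
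$$
where $\chi,\chi'$ are independent chi variables with $T$ degrees of freedom.

Fix $\eta>0$ and put $r_0=2(1+\eta)\sqrt{\log d/T}$. Since $\chi\chi'\le(\chi^2+\chi'^2)/2$, for $|r|\le r_0$ we have
$$
L(r)\le\tfrac12\big[(1-\rho r_0)^{-T}+(1+\rho r_0)^{-T}\big]\to\cosh\big(2(1+\eta)\sqrt x\big).
$$
Fix $C$ strictly larger than this limit, and let $E=\{\max_{i\ne j}|r_{ij}|\le r_0\}$.

The spherical cap bound gives $P_0(|r_{ij}|>r_0)\le2d^{-2(1+\eta)^2}$. For fixed $p>1$, comparison with the Gaussian likelihood ratio gives $\mathbb E_0L^p\le(1+O(\rho^2))^T=O(1)$. Hölder's inequality with large $p$ and a union bound now give $P(E)\to1$. The $r_{ij}$ are pairwise independent under $P_0$, so also $P_0(E\mid r_{ij}=r)\to1$ uniformly in $|r|\le r_0$.

**Step 2: Completion.** By Step 1, for large $d$ the measures
$$
\nu_{ij}=P_0(r_{ij}\in\cdot\,,E)-P(r_{ij}\in\cdot\,,E)/C
$$
are nonnegative. They are symmetric, supported on $[-r_0,r_0]$, and have a common mass $m$. They depend only on whether the pair contains two, one or no sources.

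Draw one number from each of the three normalized measures. Let $J$ be a $2d\times2d$ principal submatrix of a Sylvester–Hadamard matrix of order at most $4d$. Form the matrix with unit diagonal whose $(i,j)$ entry is $J_{ij}$ times the number drawn for that type of pair. Its distance from $I$ in operator norm is $O(r_0\sqrt d)\to0$. It is therefore the Gram matrix of $2d$ unit vectors in $\mathbb R^T$. Rotate these vectors uniformly and call their law $Q_1$.

The probability law $Q=P_0|_{E^c}+P|_E/C+mQ_1$ is rotation invariant and gives every $r_{ij}$ its null law. Any two paths are thus independent and uniform under $Q$. Hence $\mathbb E_P\psi\le\alpha C+o(1)$. Let $C$ and $\eta$ decrease. ∎

## Appendix B. Auxiliary Results

### B.1 A Truncated Alternative

Suppose $s=O(d^{-1/4})$. Define
$$
Ah_1(y)=e^{-s^2/2}\sinh(sy)\,\mathbf 1_{|y|\le\log d},\qquad
Bh_2(y)=\big(e^{-s^2/2}\cosh(sy)-1-c_d\big)\mathbf 1_{|y|\le\log d}.
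$$
Here $c_d$ centers the second function, and $A,B>0$ are chosen so that $\|h_1\|_2=\|h_2\|_2=1$. The functions $h_1,h_2$ are centered and orthogonal, and $c_d/s^2$ is negligible. Taylor expansion gives
$$
A\sim s,\qquad B\sim s^2/\sqrt2,\qquad \|h_i\|_\infty=O(\log^2d).
$$
Moreover, $h_1\to y$ and $h_2\to h:=(y^2-1)/\sqrt2$ in every $L^p$ with $p<\infty$.

Let $P'$ be the law under which, given uniform signs $\xi,\zeta$, the entries are independent with densities $1+\xi_a\zeta_bAh_1+Bh_2$. The law of each entry changes negligibly in total variation, so $\|P-P'\|_{\rm TV}\to0$.

### B.2 Mending Local Marginals

A function is *canonical* if integrating out any one of its variables gives zero. A finite measure $R$ of mass $|R|$ has *components* $(g_H)_{H\in\mathcal H_k}$ if each $g_H$ is a canonical function of $(y_e)_{e\in H}$ and the marginal of $R$ on each $H\in\mathcal H_k$ has density
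$$
|R|+\sum_{\emptyset\ne G\subseteq H}g_G .
$$
This is the Hoeffding decomposition, and it is linear in $R$. If all components vanish, then $R/|R|\in\mathcal N_k$. We call a row or a column a *line*.

**Lemma B.1 (Mending).** Consider either of the following scales:

- (i) $a_H=d^{-v(H)/2}$ for all $H\in\mathcal H_k$;
- (ii) $k=3$, with $a_H=0$ for single edges and $a_H=1/d$ for two edges in a line.

There is $c_0=c_0(k)>0$ such that the following holds for every $\eta>0$ and all large $d$. If $R$ has components with $\|g_H\|_2\le c_0\eta a_H$ and $\|g_H\|_\infty\le\eta d^{1/8}a_H$, then every $k$-local test satisfies
$$
\int\psi\,dR\le\alpha(|R|+\eta).
$$

*Proof.* It suffices to construct a probability law $R'$ with components $-g_H/\eta$, since all components of $R+\eta R'$ then vanish.

In case (i), regard $\mathcal H_k$ as a single *block*. In case (ii), each line gives one block, consisting of the pairs in that line. Put $c_1=e^{-k^2}$ and write $\sigma^H=\prod_{e\in H}\sigma_e$.

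**Step 1: Signs with prescribed moments.** Suppose numbers $r_H$ satisfy $\sum r_H^2\le c_1^2$ on each block, with $r_H=0$ for single edges in case (ii). We claim that some random sign matrix has $\mathbb E\sigma^H=r_H$ for all $H\in\mathcal H_k$.

In case (i) we follow [16]. If the claim fails, separation gives a polynomial $p=1+\sum p_H\sigma^H\ge0$ with $1+\sum p_Hr_H<0$. A polynomial of degree $D$ on the cube satisfies $\|p\|_2\le e^D\|p\|_1$ [15, Theorem 9.22]. Here $D\le k^2/4$ and $\|p\|_1=1$, so $|\sum p_Hr_H|<1$, a contradiction. Choosing the probability vector of least Euclidean norm makes the law measurable in $r$.

In case (ii) we use the sine correction familiar from Krivine's rounding [11]. Form the matrix indexed by edges with unit diagonal, entries $\sin(\pi r_{\{e,f\}}/2)$ for pairs in a line, and zeros elsewhere. It is the identity plus two block-diagonal matrices, each of norm at most $\pi c_1/\sqrt2<1/2$. It is therefore a covariance matrix. By the arcsine formula, the signs of the corresponding centered Gaussian vector have the required moments.

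**Step 2: Choosing between two copies.** Put $f_H=-2g_H/\eta$. Let $Z^+,Z^-$ be independent copies of $Z$. For $\tau\in\{\pm\}^H$ write $Z^\tau=(Z_e^{\tau_e})_{e\in H}$, and set
$$
D_H=\sum_{\tau\in\{\pm\}^H}\tau^Hf_H(Z^\tau).
$$
Since $f_H$ is canonical, $\mathbb ED_H^2=2^{|H|}\|f_H\|_2^2$. The sum of $D_H^2$ over a block thus has mean $O(c_0^2)$. Choose $c_0$ so that this mean is at most $c_1^2/2$.

In case (i), the sum depends on $d^2$ independent pairs $(Z_e^+,Z_e^-)$, each of which can change it by $O(d^{-7/4})$. In case (ii), it depends on $d$ pairs, each of which can change it by $O(d^{-3/4})$. Let $E$ be the event that every block sum is at most $c_1^2$. By the bounded differences inequality, $E^c$ has negligible probability. The same holds uniformly after conditioning on the pairs in any one $H\in\mathcal H_k$, since this moves the means by $o(1)$.

Given $Z^\pm$, draw $\sigma$ from Step 1 with $r_H=D_H\mathbf 1_E$, and put $Y_e=Z_e^{\sigma_e}$. For bounded $F$ and $H\in\mathcal H_k$,
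$$
\mathbb EF(Y_H)=2^{-|H|}\sum_{\tau\in\{\pm\}^H}\mathbb E\Big[F(Z^\tau)\Big(1+\mathbf 1_E\sum_{\emptyset\ne G\subseteq H}\tau^GD_G\Big)\Big].
$$
Since $f_G$ is canonical, $\mathbb E[\tau^GD_G\mid Z^\tau]=f_G(Z^\tau)$. Removing $\mathbf 1_E$ changes the right side by a negligible multiple of $\|F\|_1$. Hence the law of $Y$ has components $f'_H$ with $\|f'_H-f_H\|_\infty$ negligible.

**Step 3: Exactness.** For large $d$, the function $1+\sum_H(f_H-f'_H)$ is a probability density. Let $R'$ be the equal mixture of this law and the law of $Y$. Its components are $f_H/2=-g_H/\eta$. ∎

## Appendix C. Proof of Theorem 3.3

Assume first that $x<\infty$. Put $\mu=x/\sqrt2$ and $\Lambda=\Lambda(x)$, so that $\Lambda^{1/2}-\Lambda^{-1/2}=\mu$.

**Step 1: Power of $\psi_3$.** Let $\|S\|_F^2\ge\lambda$ and $r_a=\sum_bS_{ab}^2$. The $R_a$ are independent, with means $m_a=c+r_a/\sqrt{2d}$ and variances $\sigma_a^2=1+2r_a/d$. Put $W=\sum_a(m_a^2+\sigma_a^2)\ge d$. By Jensen's inequality,
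$$
\frac{W}{d(1+c^2)}\ge\frac{1+(c+\mu)^2}{1+c^2}-o(1)=\Lambda-o(1).
$$
Gaussian hypercontractivity gives $\operatorname{Var}(R_a^2)\le C\sigma_a^2(m_a^2+\sigma_a^2)$. Also $\max_a\sigma_a^2\le1+\sqrt{8W/d}$. Hence $\operatorname{Var}(\sum_aR_a^2)/W^2=O(1/d)$, and the power is at least $\min\{1,\alpha\Lambda\}-o(1)$. Only a lower bound on $\|S\|_F$ was used, so this also settles $x=\infty$.

**Step 2: Correcting single entries.** Fix $\omega\in(0,1/\Lambda)$ and put $\kappa=\omega/(1-\omega)$. Since $\mu\le\omega^{-1/2}-\omega^{1/2}$,
$$
\kappa\mu^2\le1-\omega.\tag{2}
$$
Let $b=Bh_2$, so that $\sqrt d\,b\to\mu h$ in $L^2$. Under $P'$, the entries of any one line are iid with density $1+b$.

Fix an integer $m$, and split the real line into $m$ intervals of equal probability under the density $1-\kappa b$. Give entry $(i,j)$ the label $\pi(i)+\pi'(j)+U\bmod m$. Here $\pi,\pi'$ are uniform permutations and $U$ is a uniform residue, all independent. Given the labels, draw the entries independently from $1-\kappa b$, conditioned on the labeled intervals. Call this law $P_1$.

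Each label occurs $d/m+O(1)$ times in a line, with mean exactly $d/m$. Two entries in a line therefore carry labels $(l,l')$ with probability
$$
m^{-2}\big[1-(m\mathbf 1_{l=l'}-1)/d+O(d^{-2})\big].
$$
Their joint density is $(1-\kappa b)^{\otimes2}-\Pi_d/d$, where $\Pi_d$ is uniformly bounded and converges in $L^2$ to a kernel $\Pi$. This $\Pi$ is the kernel of the orthogonal projection onto centered functions that are constant on the $m$ Gaussian quantile intervals.

The mixture $\omega P'+(1-\omega)P_1$ has exactly standard Gaussian entries. Its component on each pair in a line is
$$
\kappa\,b\otimes b-(1-\omega)\Pi_d/d.
$$

**Step 3: Removing excess negative dependence.** By (2), the kernel
$$
(1-\omega)\Pi-\kappa\mu^2\,\Pi h\otimes\Pi h
$$
is positive semidefinite. Write it as a finite sum $\sum_ic_i\,f_i\otimes f_i$, where $c_i\ge0$ and the $f_i$ are centered step functions with $|f_i|\le1$. These objects do not depend on $d$.

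For each $i$, add to the mixture the two laws with iid entries of density $1+f_i$ and $1-f_i$, each with weight $c_i/(2d)$. The resulting measure $R\ge\omega P'$ has mass $1+O(1/d)$ and zero single-edge components. Its pair component $g$ satisfies
$$
d\,g\to\kappa\mu^2\,(h\otimes h-\Pi h\otimes\Pi h)\ \text{ in }L^2,\qquad \|d\,g\|_\infty=O(\log^4d).
$$

**Step 4: Conclusion.** As $m\to\infty$, $\Pi h\to h$ in $L^2$. Given $\eta>0$, choose $m$ so that the limit above has norm less than $c_0\eta$. Lemma B.1(ii) gives
$$
\omega\,\mathbb E_{P'}\psi\le\alpha(1+\eta)+o(1)
$$
for every 3-local $\psi$. Let $\eta\downarrow0$ and $\omega\uparrow1/\Lambda$. ∎

## Appendix D. Proof of Theorem 3.4

Let $\lambda/d\to x<\infty$.

### D.1 Cycle Statistics

A *1-cycle* is a single edge $\Gamma=\{e\}$, and we put $h^\Gamma=h_2(Y_e)$. For $j\ge2$, a *$j$-cycle* is a simple cycle $\Gamma$ with $2j$ edges, and we put $h^\Gamma=\prod_{e\in\Gamma}h_1(Y_e)$. A $j$-cycle has $2j$ vertices. The number of $j$-cycles is $N_1=d^2$, and $N_j\sim d^{2j}/(2j)$ for $j\ge2$. Define
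$$
\mathsf C_j=N_j^{-1/2}\sum_{j\text{-cycles }\Gamma}h^\Gamma,\qquad \mathsf C=(\mathsf C_1,\dots,\mathsf C_n).
$$
For a vertex-disjoint union $H$ of cycles, $h^H$ denotes the product over its cycles.

**Lemma D.1 (Components of a polynomial tilt).** Fix a polynomial $w$. The signed measure $w(\mathsf C)P'$ has total mass tending to $\int w\,d\gamma_x$. Its components satisfy
$$
d^{v(H)/2}\|g_H\|_\infty\le(\log d)^{O(1)}.
$$
If $H$ is a vertex-disjoint union of cycles, of which $n_j$ are $j$-cycles, then
$$
\Big(\prod_jN_j^{n_j/2}\Big)g_H-h^H\int w\prod_j\mathrm{He}_{n_j}(z_j)\,d\gamma_x\ \longrightarrow\ 0\quad\text{in }L^2,\tag{3}
$$
where $\mathrm{He}_r$ is the monic Hermite polynomial. For all other $H\in\mathcal H_k$, we have $\|g_H\|_2=o(d^{-v(H)/2})$.

*Proof.* By linearity, take $w(\mathsf C)=\mathsf C_{j_1}\cdots\mathsf C_{j_r}$, and expand it as a sum over cycles $\Gamma_1,\dots,\Gamma_r$. Averaging over the signs shows that $P'$ has density
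$$
\sum_{G=G_1\sqcup G_2}A^{|G_1|}B^{|G_2|}\prod_{e\in G_1}h_1(Y_e)\prod_{e\in G_2}h_2(Y_e),
$$
where every vertex has even degree in $G_1$.

The $H$-component of a product $\prod_ef_e(Y_e)$ is
$$
\prod_{e\in H}(f_e-\mathbb Ef_e)\prod_{e\notin H}\mathbb Ef_e.
$$
Call $H,G,\Gamma_1,\dots,\Gamma_r$ the *pieces*. A term vanishes unless each edge of their union lies in at least two pieces. In particular, $G$ has bounded size, and there are finitely many shapes of configuration. Apart from its weight, each term has bounded $L^2$ norm and polylogarithmic supremum.

Count the edges of $G_2$ twice. Every vertex of $G$ then has degree at least two, so $A^{|G_1|}B^{|G_2|}=O(d^{-v(G)/2})$. This weight is $o(d^{-v(G)/2})$ unless $G$ is a vertex-disjoint union of cycles whose 1-cycles form $G_2$.

If the union has $V$ vertices, then
$$
2V\le v(H)+v(G)+2\sum_ij_i.
$$
A shape has $O(d^{V-v(H)})$ configurations, each of weight $O(d^{-v(G)/2-\sum j_i})$. It therefore contributes $O(d^{-v(H)/2})$ in $L^2$, and the supremum bound follows in the same way.

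The contribution is $o(d^{-v(H)/2})$ unless $G$ has the form just described and every vertex lies in exactly two pieces. In that case adjacent edges lie in the same two pieces. Each connected component of the union is then a cycle shared by exactly two pieces. In particular, $H$ is a disjoint union of cycles.

After summing over free vertices, a shared $j$-cycle contributes the following factor.

| Shared by | Factor |
|---|---|
| $H$ and $\Gamma_i$ | $N_j^{-1/2}$ |
| $H$ and $G$ | $(\theta_j+o(1))N_j^{-1/2}$ |
| $\Gamma_i$ and $\Gamma_{i'}$ | $1+o(1)$ |
| $\Gamma_i$ and $G$ | $\theta_j+o(1)$ |

Two cycles of $H$ are never matched with each other. The sum over matchings is thus Wick's formula for the integral in (3). The same computation with $H=\emptyset$ gives the mass. ∎

By the method of moments, $\mathsf C\Rightarrow\gamma_x$ under $P'$.

Let $\widetilde{\mathsf C}$ be defined like $\mathsf C$, with $y$ and $h$ in place of $h_1$ and $h_2$. The mass computation uses only that these functions are centered and orthonormal with bounded moments. Taking $A=B=0$ in it shows that $\widetilde{\mathsf C}(Z)$ converges to $\gamma_0$ in all moments.

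### D.2 Upper Bound

**Step 1: Duality.** Let $\mathcal P_n^0=\{p\in\mathcal P_n:\int p\,d\gamma_0=0\}$. This space contains the Hermite products in (3). For $w\ge0$, define
$$
J(w)=\int\big[\alpha w+(1-w)_+\big]d\gamma_x,
$$
and let $L_w$ be the functional $p\mapsto\int pw\,d\gamma_x$ on $\mathcal P_n^0$. We claim that $(0,\Psi_k(x))$ lies in the closure of the convex set
$$
\{(L_w,t):\ w\text{ a sum of squares of polynomials},\ t\ge J(w)\}.
$$

Otherwise there are $p\in\mathcal P_n^0$, $b\ge0$ and $\epsilon>0$ such that
$$
\int pw\,d\gamma_x+bJ(w)\ge b\,\Psi_k(x)+\epsilon
$$
for all such $w$. Taking $w=0$ excludes $b=0$, so we may assume $b=1$. Polynomials are dense in $L^4(\gamma_x)$, so by approximating $\sqrt w$ the inequality extends to every bounded $w\ge0$. With $q=p+\alpha$ it reads
$$
\int\big[qw+(1-w)_+\big]d\gamma_x\ge\Psi_k(x)+\epsilon .
$$
Large multiples of $\mathbf 1_{q<0}$ show that $q\ge0$, so $q$ is feasible in (1). The choice $w=\mathbf 1_{q<1}$ then gives $\int\min(1,q)\,d\gamma_x>\Psi_k(x)$, a contradiction.

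**Step 2: Lifting to matrices.** Fix $\eta>0$. By Step 1, there is a polynomial $w\ge0$ with $J(w)\le\Psi_k(x)+\eta$ and with $L_w$ as small as we wish. By Lemma D.1, we can then apply Lemma B.1(i) to $R=w(\mathsf C)P'$ for large $d$. Since $\psi\le\psi w+(1-w)_+$, every $k$-local test satisfies
$$
\mathbb E_{P'}\psi\le\alpha(|R|+\eta)+\mathbb E_{P'}\big(1-w(\mathsf C)\big)_+\to J(w)+\alpha\eta .
$$
Hence $\limsup\beta_k\le\Psi_k(x)$.

### D.3 Attaining the Bound

Let $q$ be feasible in (1), and fix $\eta\in(0,1)$. With $O,O'$ independent Haar orthogonal matrices, put
$$
\psi(Y)=\mathbb E_{O,O'}\min\big\{1,(1-\eta)\,q(\widetilde{\mathsf C}(OYO'))\big\},\qquad
\bar q(Y)=\mathbb E_{O,O'}\,q(\widetilde{\mathsf C}(OYO')).
$$

**Step 1: Level.** The polynomial $\bar q$ has degree at most $2n$ and is invariant under a sign change of any line. Each of its monomials therefore touches at most $n$ rows and $n$ columns. For $Q\in\mathcal N_k$,
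$$
\mathbb E_Q\psi\le(1-\eta)\,\mathbb E_Q\bar q=(1-\eta)\,\mathbb E\,q(\widetilde{\mathsf C}(Z)),
$$
which is at most $\alpha$ for large $d$.

**Step 2: Power.** Under any alternative, $OYO'$ has the law of $S+Z$ with $u,v$ uniform on the sphere. Condition on $u$ and $v$. With probability tending to one, their coordinates are at most $\log d/\sqrt d$ in absolute value. We claim that then
$$
\widetilde{\mathsf C}_j(S+Z)=\widetilde{\mathsf C}_j(Z)+\theta_j+o_{\mathbb P}(1).
$$
For $j=1$, the difference of the two statistics is $\lambda/(\sqrt2d)+\sqrt2\langle S,Z\rangle/d$, which proves the claim.

For $j\ge2$, expand each cycle product. The terms containing only $S$ sum to $N_j^{-1/2}\lambda^j(1+o(1))/(2j)\to\theta_j$. In a mixed term, the edges carrying $Z$ form a nonempty forest $F$. The coefficient of $Z^F$ is at most $(\log d)^{O(1)}d^{|F|/2-v(F)}$. Forests of a given shape thus contribute variance at most
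$$
(\log d)^{O(1)}d^{|F|-v(F)}\to0.
$$

It follows that the power tends to
$$
\int\min\{1,(1-\eta)q\}\,d\gamma_x\ge(1-\eta)\int\min(1,q)\,d\gamma_x .
$$
Taking the supremum over $q$ and $\eta$ completes the proof. ∎

## Appendix E. Proof of Theorem 3.6

Each monomial of $\operatorname{tr}(YY^\top)^n$ touches at most $2n\le k$ vertices. For $Q\in\mathcal N_k$, therefore,
$$
\mathbb E_Q\|Y\|_2^{2n}\le\mathbb E\operatorname{tr}(ZZ^\top)^n=O(d^{n+1}).
$$
Part 1 follows from Markov's inequality and the bound $\|S+Z\|_2\ge\sqrt\lambda+u^\top Zv$.

The last sentence of Part 2 follows from the first, because $\|S+Z\|_2\le\sqrt\lambda+3\sqrt d$ with probability tending to one.

For $k\le3$, take $Y_{ab}=\xi_a\zeta_b|Z_{ab}|$. Its law lies in $\mathcal N_3$, and $\|Y\|_2\ge\sum_e|Z_e|/d\ge d/2$ with probability tending to one. From now on let $k\ge4$.

### E.1 Prescribing Cumulants

Call $H\in\mathcal H_k$ *even* if all its vertex degrees are even. For even $H$, let $c(H)$ be the least number of vertices shared by the two parts of a partition of $H$ into nonempty edge sets. Splitting off one edge shows that $c(H)\le2$. Put
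$$
b_H=d^{(c(H)-v(H))/2}.
$$
The *type* of $H$ is its orbit under row and column permutations. There are finitely many types.

**Lemma E.1 (Cumulant realization).** There is $\eta_0=\eta_0(k)>0$ with the following property. Let numbers $y_G\in[-\eta_0,\eta_0]$, indexed by even $G\in\mathcal H_k$, depend only on type. Then there is a random matrix $W$ whose joint cumulants, for $G\in\mathcal H_k$, are
$$
\operatorname{cum}(W_e:e\in G)=\begin{cases}y_Gb_G,&G\text{ even},\\0,&\text{otherwise.}\end{cases}
$$
Its entries are Gaussian polynomials of degree at most $k^2/4$, with second moments bounded in terms of $k$.

*Proof.* For parameters $t_H\in[-1,1]$ depending only on type, define
$$
W_e=Z_e+\sum_{H\ni e,\ H\text{ even}}t_Hb_HZ^{H\setminus e}.
$$
Each type has $O(d^{v(H)-2})$ members containing $e$, so $\mathbb EW_e^2=O(1)$. Changing the sign of a line of $Z$ changes the sign of that line of $W$ and nothing else. Hence the cumulants of non-even sets vanish.

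**Step 1: Expansion.** Let $G$ be even, and expand its cumulant multilinearly. A term of degree $r$ in $t$ selects distinct edges $e_1,\dots,e_r\in G$ and sets $H_i\ni e_i$. It equals $\prod_it_{H_i}b_{H_i}$ times the joint cumulant of the monomials $Z^{H_i\setminus e_i}$ and the remaining variables $Z_f$, $f\in G$.

By Wick's formula, this last cumulant counts the pairings of equal factors that connect all the monomials. It is bounded in terms of $k$. For $r=0$ it vanishes. For $r=1$ it equals one if $H_1=G$ and zero otherwise. The linear part is thus $|G|t_Gb_G$.

**Step 2: Ordering the pieces.** Consider a nonzero term with $r\ge2$. Split $G=G_-\sqcup G_+$ into nonempty parts sharing $c(G)$ vertices. Call $G_-,G_+,H_1,\dots,H_r$ the *pieces*. Because a pairing exists, every edge of every piece lies in another piece.

Join two pieces if they share an edge, and also join $G_-$ to $G_+$. The $H_i$ form a connected subgraph, since the single variables $Z_f$ are leaves of a connected pairing. Each $H_i$ is adjacent to $G_-$ or $G_+$, and each of $G_\pm$ is adjacent to some $H_i$. The graph of pieces is therefore 2-connected.

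The $st$-numbering theorem [12] states that, given an edge $st$ of a 2-connected graph, the nodes can be ordered with $s$ first and $t$ last so that every other node has both an earlier and a later neighbor. (Related orderings are used for graph sums in [14].) Apply it with $s=G_-$ and $t=G_+$.

**Step 3: Counting vertices.** The edges of $H_i$ that lie in an earlier piece, and those that lie in a later piece, form two nonempty sets covering $H_i$. If these sets intersect, they share at least two vertices. If not, they partition $H_i$. In both cases, at least $c(H_i)$ vertices of $H_i$ occur in both an earlier and a later piece.

Let $V$ be the number of vertices in the union. Each has a first piece and a different last piece. Counting incidences gives
$$
v(G)+c(G)+\sum_iv(H_i)\ge2V+\sum_ic(H_i).
$$
A given shape has $O(d^{V-v(G)})$ configurations, and this inequality says exactly that
$$
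d^{V-v(G)}\prod_ib_{H_i}\le b_G.
$$

**Step 4: Solving for $t$.** We have shown that
$$
\operatorname{cum}(W_e:e\in G)/b_G=|G|t_G+\rho_G(t),
$$
where $\rho_G$ is continuous and $|\rho_G(t)|\le C\|t\|_\infty^2$ uniformly in $d$. For small $\eta_0$, the map $t\mapsto\big((y_G-\rho_G(t))/|G|\big)_G$ sends the cube $\|t\|_\infty\le\eta_0$ into itself. Brouwer's theorem gives the required $t$. ∎

### E.2 Concealing a Large Spike

**Step 1: Cancelling its cumulants.** Put $\epsilon=\eta\,d^{-(n-1)/(2n)}$ for a small constant $\eta$. The cumulant of $\epsilon\,\xi\zeta^\top$ on $G\in\mathcal H_k$ is $O(\epsilon^{|G|})$, and it vanishes unless $G$ is even.

It also vanishes if $c(G)\le1$. Indeed, the two parts of $G$ are independent given the sign of their shared vertex, if there is one, and their laws do not depend on that sign.

In the remaining case $b_G=d^{1-v(G)/2}$, and $|G|$ is an even number with $|G|\ge v(G)$. We claim that
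$$
|G|\,\frac{n-1}{2n}\ge\frac{v(G)}2-1 .
$$
For $v(G)\le2n$ this follows from $|G|\ge v(G)$. For $v(G)=2n+1$ we have $|G|\ge2n+2$, so the left side is at least $n-1/n\ge n-1/2$. Thus $\epsilon^{|G|}\le\eta b_G$.

For small $\eta$, Lemma E.1 provides $W$, independent of $(\xi,\zeta)$, with the opposite cumulants. All cumulants of $U=\epsilon\,\xi\zeta^\top+W$ on $\mathcal H_k$ then vanish. Hence $\mathbb E\,U^H=0$ for every $H\in\mathcal H_k$.

**Step 2: Rounding.** Clip the entries of $U$ to $[-K,K]$, obtaining $\bar U$. By Gaussian hypercontractivity, $\mathbb P(\bar U\ne U)$ is negligible. Given $(\xi,\zeta,W)$, draw independent signs $\sigma_e$ with means $\bar U_e/K$. By Cauchy–Schwarz, each $m_H=\mathbb E\sigma^H$ with $H\in\mathcal H_k$ is negligible.

As in [1], for each such $H$ add the uniform law on $\{\sigma^H=-\operatorname{sign}m_H\}$ with weight $|m_H|$, and renormalize. This makes all moments on $\mathcal H_k$ exactly zero and changes the law negligibly. Put $Y_e=\sigma_e|Z'_e|$, where $Z'$ is an independent Gaussian matrix. The law $Q$ of $Y$ lies in $\mathcal N_k$.

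**Step 3: The norm.** We may ignore the negligible correction. Given $(\xi,\zeta,W)$, the variable $\xi^\top Y\zeta$ has mean $\sqrt{2/\pi}\;\xi^\top\bar U\zeta/K$ and variance at most $d^2$. Moreover,
$$
\xi^\top U\zeta=\epsilon d^2+\xi^\top W\zeta,\qquad \mathbb E(\xi^\top W\zeta)^2=O(d^2).
$$
Since $\epsilon d^2/K\gg d$, with probability tending to one
$$
\|Y\|_2\ge\frac{\xi^\top Y\zeta}{d}\ge\frac{\epsilon d}{2K}=\frac{\eta\,d^{1/2+1/(2n)}}{2K}.\qquad∎
$$
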